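\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\ucrl}{\textsc{Ucrl2}}
\newcommand{\swucrl}{\textsc{SW-Ucrl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Sliding-Window Regret Bound\\
for Switching Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Gajane, Ortner
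and Auer for \swucrl, a sliding-window algorithm for Markov decision processes
whose rewards and transitions change abruptly. Each step receives a weight,
and one counting argument bounds the total weight. This total pays for
estimation errors, planning errors and policy switches alike, so the number of
episodes needs no analysis of its own. The algorithm is unchanged, both
conditions on the window size disappear, and the constant improves from
$66.12$ to $60$. We also correct the original statement in a degenerate case
where it is false: no change occurs and the window is longer than the horizon.
\end{abstract}

\section{Introduction}

When a Markov decision process (MDP) changes over time, old observations
mislead the learner. A natural remedy is to estimate the process from the last
$W$ steps only. \citet{GOA18} applied this remedy to the \ucrl\ algorithm of
\citet{JOA10} and called the result \swucrl. Consider a process with $S$
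states, $A$ actions, largest diameter $D$ and $l$ changes. Their Theorem~1
states that, with probability at least $1-\delta$, the regret after $T$ steps
is at most
\begin{equation}\label{eq:orig}
 2lW+66.12\left\lceil\frac{T}{\sqrt W}\right\rceil DS\sqrt{A\log(T/\delta)},
\end{equation}
provided that
\begin{equation}\label{eq:origcond}
 T\ge\max\{8\delta,2A\delta\}
 \qquad\text{and}\qquad
 W\ge\max\left\{SA,\ \frac{A\,(\log_2(8W/(SA)))^2}{\log(T/\delta)}\right\}.
\end{equation}

The difficulty is that visit counts in a sliding window can decrease, which
breaks both counting lemmas of the \ucrl\ analysis. The original proof repairs
them separately. It bounds the number of episodes by an extremal argument over
batches of fixed length. It bounds the sum of the confidence widths using a
second, data-dependent system of batches and an inequality for three
sequences, proved by induction. The remaining estimates are imported from
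\citet{JOA10}.

\subsection{Main contribution}

We give each step the weight $1/\sqrt n$, where $n\ge1$ is the count that the
algorithm currently uses for the state-action pair being played. Two
observations then replace the machinery above.
\begin{itemize}
\item Among $W$ consecutive steps, the $j$-th visit to a pair has weight at
most $\sqrt{2/j}$, wherever the episode boundaries lie.
\item An episode ends only after some pair with count $n$ has been played $n$
times. Hence each completed episode has weight at least $1$, and its policy
switch can be charged to its own steps.
\end{itemize}
The second observation removes the separate lemma on the number of episodes.
Both conditions on $W$ in \eqref{eq:origcond} served only to apply that lemma
and to absorb its bound, so they go with it. We also prove the required facts
about optimism and concentration, instead of importing them. The regret proof
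uses no outside results other than Hoeffding's lemma and optional stopping.

\subsection{Related work}

The closest work is \citet{GOA18}, from which we take the algorithm, the
bound to be proved, and the split of the regret according to whether a change
is nearby. The scheme of optimism, a span bound and a telescoping sum is due
to \citet{JOA10}; see also \citet{BT09} for the span bound. Our
Lemmas~\ref{lem:opt} and~\ref{lem:conc} are condensed versions of these
standard arguments. The union bound over sets of states in the latter is that
of \citet{WOSVW03}.

Our first observation combines two known devices. \citet[Lemma~25]{GM08} count
rarely played arms block by block to analyze a sliding window for bandits.
\citet[Appendix~B]{ORV13} and \citet{OGNJ17} compare the count frozen at the
start of an episode with the running count, losing a factor of two, in MDPs
that do not change.

Later work on changing MDPs avoids part of the difficulty by modifying the
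algorithm. \citet{OGA19} use restarts, and invoke both counting lemmas of
\ucrl\ between restarts. \citet{CSZ20} keep the window, widen the confidence
sets, and force an episode to end at each multiple of $W$. They also work with
a one-step regret inequality, as we do in Lemma~\ref{lem:opt}. We know of no
earlier analysis that dispenses with a separate episode bound by means of our
second observation.

\subsection{Outline}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:alg} recalls the
algorithm and states the bounds, and Section~\ref{sec:analysis} proves the
main one. Section~\ref{sec:disc} concludes. The appendices prove the two
standard lemmas and the remaining statements of Section~\ref{sec:alg}.

\section{Problem setting}\label{sec:setting}

A \emph{switching-MDP} consists of configurations $M_0,\dots,M_l$ on a common
set $\sS$ of $S$ states and a common set $\sA$ of $A$ actions, together with
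integer change-points $c_1<\dots<c_l$ that are fixed in advance. With $c_0=1$
and $c_{l+1}=\infty$, configuration $M_i$ is \emph{active} at the times
$c_i\le t<c_{i+1}$.

At time $t$ the learner sees a state $s_t$ and picks an action $a_t$. Let
$\sF_t$ be generated by $(s_1,a_1,r_1,\dots,s_t,a_t)$, and write
$\bE_t=\bE[\,\cdot\mid\sF_t]$. If $M_i$ is active, then given $\sF_t$ the
reward $r_t\in[0,1]$ has mean $\bar r_i(s_t,a_t)$ and the next state has law
$p_i(\cdot|s_t,a_t)$.

\begin{definition}[Diameter]
The diameter $D(M)$ of an MDP $M$ is the maximum, over states $s\ne s'$, of
the least expected number of steps in which a stationary policy reaches $s'$
from $s$.
\end{definition}

We assume that $D:=\max_iD(M_i)$ is finite. If $S\ge2$ then $D\ge1$; if $S=1$
the definition is empty and we put $D=1$. Let $\rho_i^*\in[0,1]$ be the largest
long-run expected average reward in $M_i$, over all stationary policies and
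initial states. Put $\rho^*(t)=\rho_i^*$ when $M_i$ is active at time $t$.

\begin{definition}[Regret]
The regret after $T$ steps is $\Delta(T)=\sum_{t=1}^T(\rho^*(t)-r_t)$.
\end{definition}

\section{The algorithm: SW-UCRL}\label{sec:alg}

Figure~\ref{fig:alg} restates the algorithm of \citet{GOA18}. The window size
need not be an integer.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} $\sS$, $\sA$, $\delta\in(0,1)$ and $W>0$.

\smallskip
\textbf{For} episodes $k=1,2,\dots$, with $t_k$ the first step of episode $k$:
\begin{enumerate}
\item The \emph{window} consists of the steps $\tau\ge1$ with
$t_k-W\le\tau<t_k$. Let $N_k(s,a)$ count the visits to $(s,a)$ in the window,
and put $n_k(s,a)=\max\{1,N_k(s,a)\}$. Let $\hat r_k(s,a)$ and
$\hat p_k(\cdot|s,a)$ be the average reward and the empirical next-state
distribution of these visits. Both are zero if there are no visits.
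\item Let $\sM_k$ consist of the MDPs with mean rewards $\tilde r$ in $[0,1]$
and transition probabilities $\tilde p$ such that, for all $(s,a)$,
\begin{align}
 |\tilde r(s,a)-\hat r_k(s,a)|
   &\le\sqrt{\frac{7\log(2SAt_k/\delta)}{2\,n_k(s,a)}},\label{eq:cr}\\
 \|\tilde p(\cdot|s,a)-\hat p_k(\cdot|s,a)\|_1
   &\le\sqrt{\frac{14S\log(2At_k/\delta)}{n_k(s,a)}}.\label{eq:cp}
\end{align}
\item Obtain a policy $\tilde\pi_k$ by extended value iteration on $\sM_k$
with accuracy $1/\sqrt{t_k}$.
\item Play $a_t=\tilde\pi_k(s_t)$. End the episode as soon as the pair $(s,a)$
about to be played has already been played $n_k(s,a)$ times in this episode.
\end{enumerate}
\end{minipage}}
\caption{The \swucrl\ algorithm of \citet{GOA18}.}\label{fig:alg}
\end{figure}

Extended value iteration \citep[Section~3.1]{JOA10} starts from $u_0=0$ and
computes $u_{j+1}=\sB_ku_j$, where
\[
 (\sB_ku)(s)=\max_{a\in\sA}\ \max_{(\tilde r,\tilde p)\in\sM_k}
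 \bigl\{\tilde r(s,a)+\tilde p(\cdot|s,a)^\top u\bigr\}.
\]
It stops at the first $j$ with
\begin{equation}\label{eq:stop}
 \max_s\,(u_{j+1}-u_j)(s)-\min_s\,(u_{j+1}-u_j)(s)<1/\sqrt{t_k},
\end{equation}
and $\tilde\pi_k(s)$ is a maximizing action in $(\sB_ku_j)(s)$. The iteration
does stop \citep[Theorem~7]{JOA10}, so the algorithm is well defined. For this
final $j$ we write $h_k=u_j-\min_su_j(s)$.

The following bound is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
Run \swucrl\ with any $W>0$ and $\delta\in(0,1)$ on a switching-MDP with
$l\ge0$ changes. With probability at least $1-\delta$, for all initial states
and all $T\ge1$,
\[
 \Delta(T)\le 2lW+30\,DS\sqrt{A\,T\left\lceil\frac TW\right\rceil
 \log\frac{2AT}{\delta}}.
\]
\end{theorem}

The runs from different initial states may be coupled in any way, since we
bound the failure probability of each by $\delta/S$. The theorem of
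\citet{GOA18} follows, with a smaller constant and without the lower bounds on
$W$.

\begin{corollary}\label{cor:orig}
With probability at least $1-\delta$, for all initial states and all
$T\ge2A\delta$,
\[
 \Delta(T)\le2lW+60\,\frac{T}{\sqrt W}\,DS\sqrt{A\log(T/\delta)},
\]
unless both $l=0$ and $T<W$.
\end{corollary}

\begin{proof}
If $T\ge W$, substitute $\lceil T/W\rceil\le2T/W$ and
$\log(2AT/\delta)\le2\log(T/\delta)$ in Theorem~\ref{thm:main}. If $T<W$ and
$l\ge1$, then $\Delta(T)\le T<2lW$.
\end{proof}

The exception cannot be dropped, as Appendix~\ref{app:false} shows.

\begin{proposition}\label{prop:false}
There are instances with $l=0$ and $T<W$ that satisfy \eqref{eq:origcond} and
in which the regret exceeds \eqref{eq:orig} with probability greater than
$\delta$.
\end{proposition}

The cause is a rounding step. The original analysis arrives at the factor
$\lceil T/W\rceil\sqrt W$ and replaces it by $\lceil T/\sqrt W\rceil$, which
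can be much smaller. With the former factor restored, \eqref{eq:orig} follows
from Theorem~\ref{thm:main} for all $l\ge0$, $W>0$ and $T\ge2A\delta$, because
$T\le\lceil T/W\rceil W$.

Finally, we recover the bound for the tuned window of \citet{GOA18}, with $37$
in place of their $38.94$. The calculation is in Appendix~\ref{app:tuned}.

\begin{corollary}\label{cor:tuned}
Let $l\ge1$, $T\ge2A\delta$ and
$W=\bigl(16.53\,TDS\sqrt{A\log(T/\delta)}/l\bigr)^{2/3}$. With probability at
least $1-\delta$,
\[
 \Delta(T)\le37\,l^{1/3}T^{2/3}D^{2/3}S^{2/3}\bigl(A\log(T/\delta)\bigr)^{1/3}.
\]
\end{corollary}

\section{Analysis of Sliding Window UCRL}\label{sec:analysis}

Whenever a step $t$ is under discussion, $k$ denotes its episode. Define
\[
 w_t=\frac1{\sqrt{n_k(s_t,a_t)}},\qquad Q=\sum_{t=1}^Tw_t,\qquad
 L_t=S\log\frac{2At}{\delta},\qquad\beta=\sqrt{14L_T},
\]
and let $m$ be the number of episodes started by time $T$. We call $w_t$ the
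\emph{weight} of step $t$.

\begin{lemma}\label{lem:count}
On every trajectory, $\ m-1\le Q\le\sqrt{8SAT\lceil T/W\rceil}$.
\end{lemma}

\begin{proof}
In each episode $k<m$ some pair $(s,a)$ is played $n_k(s,a)$ times. These
steps have total weight $\sqrt{n_k(s,a)}\ge1$, which gives the first
inequality.

For the second, group the steps $t\le T$ into at most $SA\lceil T/W\rceil$
classes according to the value of $(s_t,a_t,\lceil t/W\rceil)$. Let $t$ be the
$j$-th step of its class. The first $j$ steps of the class lie in $(t-W,t]$,
so each belongs to episode $k$ or to its window. The episode and the window
each contain at most $n_k(s_t,a_t)$ visits to $(s_t,a_t)$. Hence
$j\le2n_k(s_t,a_t)$, that is, $w_t\le\sqrt{2/j}$. A class of size $q$ thus has
weight at most $\sum_{j\le q}\sqrt{2/j}\le\sqrt{8q}$. The sizes sum to $T$,
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

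It remains to bound the regret in terms of $Q$. Say that a change-point $c$
\emph{affects} step $t$ if $c\le t$ and $t_k\le c+W-1$. A step affected by
none of $c_1,\dots,c_l$ is \emph{clean}. If $t$ is clean, then a single
configuration is active from the start of the window of episode $k$ through
time $t$. The clean steps of an episode form an initial segment of it. Write
$\Delta(T)=\Delta'+\Delta''$, where $\Delta'$ is the regret of the clean steps
and $\Delta''$ that of the affected steps.

We begin with $\Delta''$. Among the steps affected by $c$, at most $W$ lie in
$[c,c+W-1]$. All later ones belong to a single episode $k$, the last to start
by time $c+W-1$. In that episode at most $\sum_{s,a}N_k(s,a)\le W$ steps play
a pair with $N_k(s,a)\ge1$, and every other step has weight $1$. Since each
step has regret at most $1$,
\begin{equation}\label{eq:affected}
 \Delta''\le2lW+\sum_{t\le T\text{ affected}}w_t.
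\end{equation}

For $\Delta'$ we use two standard facts, proved in Appendices~\ref{app:opt}
and~\ref{app:conc}. Put $Z_t=r_t+h_k(s_{t+1})$, so that the noise in the
rewards and in the transitions is handled at once.

\begin{lemma}\label{lem:opt}
Suppose that the configuration active at step $t\le T$ belongs to $\sM_k$.
Then $0\le h_k\le D$ and
\[
 \rho^*(t)\le\bE_tZ_t-h_k(s_t)+\bigl(1+(D+1)\beta\bigr)w_t.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
For each initial state, the following hold together with probability at least
$1-\delta/S$.
\begin{enumerate}
\item[(a)] At every clean step, the active configuration belongs to $\sM_k$.
\item[(b)] For every $T\ge1$,
$\ \sum_{t\le T\text{ clean}}(\bE_tZ_t-Z_t)\le(D+1)\sqrt{TL_T}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:conc}
hold for all initial states. By Lemma~\ref{lem:opt}, every clean step $t\le T$
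then satisfies
\[
 \rho^*(t)-r_t\le\bigl(h_k(s_{t+1})-h_k(s_t)\bigr)+(\bE_tZ_t-Z_t)
 +\bigl(1+(D+1)\beta\bigr)w_t.
\]
Over the clean steps of one episode, the first term telescopes to at most $D$.
Its total is therefore at most $Dm\le DQ+D$, by Lemma~\ref{lem:count}. Summing
over the clean steps and adding \eqref{eq:affected} gives
\begin{equation}\label{eq:total}
 \Delta(T)\le2lW+(D+1)(\beta+1)\,Q+D+(D+1)\sqrt{TL_T}.
\end{equation}
The theorem is trivial for $T=1$, so let $T\ge2$. Then $L_T\ge1$, whence
$\beta+1\le(\sqrt{14}+1)\sqrt{L_T}$. Put
\[
 \Psi=D\sqrt{SAT\lceil T/W\rceil L_T}
     =DS\sqrt{AT\lceil T/W\rceil\log(2AT/\delta)}.
\]
By Lemma~\ref{lem:count} and $D+1\le2D$, the last three terms of
\eqref{eq:total} are at most $2\sqrt8(\sqrt{14}+1)\Psi<27\Psi$, $\Psi$ and
$2\Psi$, respectively. Hence $\Delta(T)\le2lW+30\Psi$.
\end{proof}

\section{Discussion and Further Directions}\label{sec:disc}

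The estimate $m\le Q+1$ is crude, but it suffices. A policy switch costs at
most $D$, while each unit of weight is already charged about $D\beta$ for
estimation error. If the number of policy computations is itself of interest,
the proof of Lemma~\ref{lem:count} applies equally to $w_t^2$ and gives
\[
 m-1\le\sum_{t\le T}w_t^2\le2SA\lceil T/W\rceil\bigl(1+\log\lceil W\rceil\bigr).
\]

The weights also close a small gap. The original derivation of the term $2lW$
uses that an episode lasts at most $W$ steps. The stopping rule does not quite
guarantee this, because a pair absent from the window may still be played
once. Such steps have weight $1$, and \eqref{eq:affected} pays for them.

Lemma~\ref{lem:count} depends only on the window and the stopping rule. It is
therefore available for other confidence sets and for gradually drifting MDPs.
In the drifting case the obstacle lies in Lemma~\ref{lem:opt}, since the
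confidence set need not contain an MDP of small diameter; see \citet{CSZ20}.

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

\begin{proof}
Let $M=(\bar r,p)$ be the active configuration. Write $h=h_k$ and
$g=\max_s(\sB_kh-h)(s)$. The operator $\sB_k$ is monotone and commutes with
adding constants. Thus $u_1\le u_0+1$ implies $u_{j+1}\le u_j+1$ for all $j$,
and so $g\le1$. Since $M\in\sM_k$,
\[
 \bar r(s,a)+p(\cdot|s,a)^\top h\le h(s)+g\qquad\text{for all }(s,a).
\]
Run any stationary policy in $M$, with states $x_0,x_1,\dots$ and actions
$b_0,b_1,\dots$. By the last display,
$h(x_n)+\sum_{\tau<n}(\bar r(x_\tau,b_\tau)-g)$ is a supermartingale with
bounded increments. For every stopping time $\sigma$ of finite mean, optional
stopping gives
\[
 \bE\sum_{\tau<\sigma}\bar r(x_\tau,b_\tau)+\bE\,h(x_\sigma)
 \le h(x_0)+g\,\bE\sigma .
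\]
Taking $\sigma$ constant and letting it tend to infinity shows
$\rho^*(t)\le g$. Next start from a state with $h(x_0)=0$, and let $\sigma$ be
the hitting time of a state $s$ under a fastest policy. Rewards are
nonnegative, so $h(s)\le\bE\sigma\le D$. This proves $0\le h\le D$.

Now let $\tilde r$ and $\tilde p$ be the reward and the transition vector of
$(s_t,a_t)$ that attain $(\sB_kh)(s_t)$, and abbreviate
$\bar r=\bar r(s_t,a_t)$ and $p=p(\cdot|s_t,a_t)$. By \eqref{eq:stop} and
$n_k(s_t,a_t)\le t_k$,
\[
 \rho^*(t)\le g\le\tilde r+\tilde p^\top h-h(s_t)+w_t.
\]
As $\log(2SAt_k/\delta)\le L_{t_k}\le L_T$, the radii in \eqref{eq:cr} and
\eqref{eq:cp} are at most $\beta w_t/2$ and $\beta w_t$. Both
$(\tilde r,\tilde p)$ and $(\bar r,p)$ obey these constraints, so
\[
 \tilde r-\bar r\le\beta w_t,\qquad
 (\tilde p-p)^\top h=(\tilde p-p)^\top\bigl(h-\tfrac D2\mathbf 1\bigr)
 \le2\beta w_t\cdot\tfrac D2=D\beta w_t.
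\]
The claim follows because $\bar r+p^\top h=\bE_tZ_t$.
\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
Both parts follow from one form of the Azuma--Hoeffding inequality. Let
$\varepsilon_\tau\in\{0,1\}$ be $\sF_\tau$-measurable and let $Y_\tau\in[0,1]$
be $\sF_{\tau+1}$-measurable. Put $V=\sum_\tau\varepsilon_\tau$ and
$X=\sum_\tau\varepsilon_\tau(\bE_\tau Y_\tau-Y_\tau)$, with sums over a fixed
finite range. Then for fixed $n,x>0$,
\begin{equation}\label{eq:azuma}
 \bP\bigl(V\le n,\ X\ge\sqrt{nx/2}\,\bigr)\le e^{-x}.
\end{equation}
Indeed, Hoeffding's lemma \citep{H63} states that
$\bE e^{\lambda(\bE Y-Y)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and real
$\lambda$. Applied conditionally at each step, it gives
$\bE e^{\lambda X-\lambda^2V/8}\le1$. Markov's inequality with
$\lambda=\sqrt{8x/n}$ yields \eqref{eq:azuma}.

Put $\eta_t=\delta/(2SAt)\le1/2$. Since $y^S\ge\max\{Sy,2^S\}$ for $y\ge2$, we
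have $e^{-L_t}\le\min\{\eta_t,2^{-S}\}$.

(a) Fix a deterministic time $t$ such that a single configuration $M$ is
active at all steps in $[t-W,t]$. Consider the constraints \eqref{eq:cr} and
\eqref{eq:cp} that an episode starting at $t$ would use. Fix a pair $(s,a)$,
and let $\varepsilon_\tau$ indicate a visit to it, for $t-W\le\tau<t$. If
$V=0$, then $M$ satisfies both constraints for this pair, as both radii exceed
$1$. Now fix $n\in\{1,\dots,t\}$.
\begin{itemize}
\item Apply \eqref{eq:azuma} to $Y_\tau=r_\tau$ and to $Y_\tau=1-r_\tau$, with
$x=7\log(1/\eta_t)$. The probability that $V=n$ and $M$ violates \eqref{eq:cr}
is at most $2\eta_t^7\le\eta_t^6$.
\item Probability vectors satisfy
$\|p-\hat p\|_1=2\max_{U\subseteq\sS}(p(U)-\hat p(U))$. Apply \eqref{eq:azuma}
to the indicator $Y_\tau$ of $s_{\tau+1}\in U$ for each $U$, with $x=7L_t$.
The probability that $V=n$ and $M$ violates \eqref{eq:cp} is at most
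$2^Se^{-7L_t}\le\eta_t^6$.
\end{itemize}
Summing over $n$ and $(s,a)$ bounds the failure probability at time $t$ by
$2SAt\,\eta_t^6\le\eta_t^2$. Every episode containing a clean step starts at a
time $t$ of the kind considered, and $M$ is active at all its clean steps.
Hence (a) fails with probability at most $\sum_t\eta_t^2$.

(b) For $\tau\le T$, let $\varepsilon_\tau$ indicate that step $\tau$ is clean
and that its episode satisfies $h_k\le D$. This event is
$\sF_\tau$-measurable. Apply \eqref{eq:azuma} to
$Y_\tau=\varepsilon_\tau Z_\tau/(D+1)$, with $n=T$ and $x=2L_T$. Except with
probability at most $\eta_T^2$,
\[
 \sum_{\tau\le T}\varepsilon_\tau(\bE_\tau Z_\tau-Z_\tau)\le(D+1)\sqrt{TL_T}.
\]
When (a) holds, Lemma~\ref{lem:opt} shows that $\varepsilon_\tau=1$ at exactly
the clean steps, so this is the inequality in (b).

The total failure probability is at most
$2\sum_{t\ge1}\eta_t^2=\frac{\pi^2}{12}\bigl(\frac{\delta}{SA}\bigr)^2
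\le\delta/S$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
We use the following lower bound \citep[Theorem~5]{JOA10}, which plays no role
in our upper bounds. For every algorithm and all integers $S,A\ge10$,
$D\ge20\log_AS$ and $T\ge DSA$, there is an MDP with $S$ states, $A$ actions
and diameter at most $D$ on which $\bE\Delta(T)\ge0.015\sqrt{DSAT}$ from every
initial state.

Apply it with $S=A=10$ and $D=20$ to \swucrl\ with $W=T^2$ and $\delta=1/T$.
Here $l=0$, and \eqref{eq:origcond} holds for large $T$. Suppose that the
bound \eqref{eq:orig} held with probability at least $1-\delta$. Since
$\lceil T/\sqrt W\rceil=1$ and $\Delta(T)\le T$, we would get
\[
 0.015\sqrt{DSAT}\le\bE\Delta(T)\le1+66.12\,DS\sqrt{2A\log T},
\]
which is false for large $T$.
\end{proof}

\section{Proof of Corollary~\ref{cor:tuned}}\label{app:tuned}

\begin{proof}
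Put $\psi=DS\sqrt{A\log(T/\delta)}$, so that $W=(16.53\,T\psi/l)^{2/3}$. By
Corollary~\ref{cor:orig},
\[
 \Delta(T)\le2lW+\frac{60\,T\psi}{\sqrt W}
 =\frac{2\cdot16.53+60}{16.53^{1/3}}\;l^{1/3}(T\psi)^{2/3}
 \le37\,l^{1/3}(T\psi)^{2/3}.\qedhere
\]
\end{proof}

\end{document}
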